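# Conditional Order Barriers for Continuous Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Friesz and Yao simulate networks of queues and processors with a first-order scheme based on the Lax formula. We study how far this order can be raised. Our networks start empty and have piecewise constant data. A method has order $p$ if it attains error $\varepsilon$ at cost $\varepsilon^{-1/p}$, up to a factor polynomial in $\log(1/\varepsilon)$, the input length, and the ratio of the horizon to the shortest processing time. For constant allocation rates we give an adaptive Lax scheme of order two on arbitrary networks. Under the Strong Exponential Time Hypothesis no method, deterministic or randomized, has a higher order, even for acyclic networks with one rectangular inflow pulse and one bottleneck. For time-dependent allocation rates we show that order one is attained, and that a deterministic method of any higher order would imply that NP has no formulas of size $n^k$, for every fixed $k$.

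## 1. Introduction

### 1.1. Modeling overview

Continuum models treat the parts in a production system as a fluid. Armbruster, Degond and Ringhofer [4] derived a conservation law for this fluid. Göttlich, Herty and Klar [9] extended it to networks in which each processor has a buffer queue, and well-posedness was studied in [12]. Han, Friesz and Yao [11] rewrote the model in terms of cumulative production curves, so that one Lax formula describes a queue together with its processor.

The formula is explicit for one processor, but it can be expensive to evaluate on a network. Whenever the flow splits and merges again, the number of fronts can double. Front tracking therefore takes exponential time in the worst case. This paper concerns the cost of an approximate solution.

### 1.2. Numerical techniques and their limits

Cutolo, Piccoli and Rarità [8] proved a convergence rate for the upwind–Euler scheme, which is a first-order discretization. The discrete Lax formula of [11, §3.2] needs no spatial grid. With time step $h$, its error on a processor of capacity $\mu$ is at most $\mu h$, and the error vanishes if $h$ divides the processing time. High-order couplings are available for other conservation laws on networks [6]. In the present model, however, the flow typically jumps when a queue empties, even if the data are smooth.

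To our knowledge, no order above one had been proved for general networks in this model, and no limit on the attainable order was known. With order measured by computational cost (Definition 2.2), we prove the following for initially empty networks with piecewise constant data.

1. For constant allocation rates, an adaptive Lax scheme has order two, for arbitrary topology and processing times (Theorem 3.2).

2. Order two is optimal under the Strong Exponential Time Hypothesis (SETH). A method of order $p$ for networks with a single bottleneck solves MAX-SAT on $n$ variables in time $2^{2n/p}$, up to a polynomial factor (Theorem 4.4). With several bottlenecks, the same holds for satisfiability of arbitrary Boolean formulas (Theorem 5.2).

3. Congestion is essential for this barrier. If the allocation rates are constant and no queue forms, a randomized method has order $5/2$ (Proposition 3.3).

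4. For time-dependent allocation rates, order one is attained (Theorem 3.2). A deterministic method of any higher order would yield formula lower bounds for NP (Corollary 5.4). This is an obstacle to improving the first order of [11], and we do not claim that an improvement is impossible.

Several ingredients come from earlier work. Adaptive piecewise linear approximation was used by Lucier [14] to obtain second-order accuracy for scalar conservation laws. Chains of alternative delays are a standard device in hardness proofs for dynamic flows [7] and for Markov models with costs [10]. Those proofs concern exact decision problems and give no sharp exponent in $\varepsilon$. Treating conjunction as an average and disjunction as a maximum goes back to games against nature [16]. Tight SETH bounds for pseudopolynomial algorithms appear in [2], and reductions from formula satisfiability in [3]. The idea of deriving circuit lower bounds from fast deterministic approximation algorithms is taken from Abboud and Backurs [1].

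Section 2 fixes the model and Section 3 gives the algorithms. Section 4 proves the barrier at order two. Section 5 treats Boolean formulas and time-dependent allocation rates. Section 6 contains two examples that need no complexity assumption.

## 2. Supply chain network model

We choose the units of time and product so that the horizon is $[0,1]$ and all capacities and external inflow rates are at most one. A *curve* is a continuous, nondecreasing, piecewise affine function with finitely many break points that vanishes for $t\le0$. In Sections 2 and 3, curves are defined on $(-\infty,1]$. We write $t_+=\max\{t,0\}$.

**Definition 2.1 (Instance).** An instance consists of the following rational data.

1. A directed graph $G(\mathcal A,\mathcal V)$ with $m$ arcs, one of which is a designated arc $e^*$. Parallel arcs and cycles are allowed. The arcs entering and leaving $v$ form the sets $\mathcal I^v$ and $\mathcal O^v$.
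2. For each arc $e$, a capacity $\mu^e\in(0,1]$ and a processing time $T^e>0$.
3. For each node $v$, an external inflow curve $F^v$ with slopes at most one.
4. Piecewise constant allocation rates $A^e(t)\ge0$, with $\sum_{e\in\mathcal O^v}A^e=1$ whenever $\mathcal O^v\neq\emptyset$.

Put $D=\lceil1/\min_eT^e\rceil$. The *size* $\sigma$ of the instance is $D$ plus the binary length of the data.

The network starts empty and its buffers are unlimited. The Lax operator of arc $e$ is
$$
(\mathcal L^eY)(t)=\min_{s\le t-T^e}\{Y(s)+\mu^e(t-T^e-s)\}.
$$
As in [11, §3.3], the cumulative outputs $W^e$ satisfy, for $e\in\mathcal O^v$,
$$
X^v=F^v+\sum_{\bar e\in\mathcal I^v}W^{\bar e},\qquad Q^e(t)=\int_0^tA^e\,dX^v,\qquad W^e=\mathcal L^eQ^e. \tag{2.1}
$$
Write this system as $W=\Phi(W)$. The values of $\Phi(W)$ up to time $t$ depend only on those of $W$ up to time $t-\min_eT^e$. Hence the unique solution is $W=\Phi^D(0)$. We call $W^{e^*}(1)$ the *throughput*.

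**Definition 2.2 (Order).** A method has *order $p$* on a class of instances if, given an instance in the class and a tolerance $\varepsilon\in\{1/2,1/4,\dots\}$, it computes the throughput within $\varepsilon$ in
$$
\varepsilon^{-1/p}\,\big(\sigma+\log(1/\varepsilon)\big)^{O(1)}
$$
bit operations. A randomized method must succeed with probability at least $2/3$.

A time-stepping scheme with error $Ch^p$ has order $p$ in this sense if $C$ and the work per step are polynomially bounded. Some such uniformity is necessary, because any one instance can be solved exactly in finitely many operations.

For a curve $Y$, let $\nu(Y;I)$ be the sum of the absolute jumps of $Y'$ at points of $I$. Put $\nu(Y)=\nu(Y;[0,1))$. The next lemma collects standard properties of a fluid queue.

**Lemma 2.3 (Stability of the Lax operator).** *For curves $Y$ and $Z$:*

(a) $\sup|\mathcal L^eY-\mathcal L^eZ|\le\sup|Y-Z|$;

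(b) $\int_0^1|(\mathcal L^eY)'-(\mathcal L^eZ)'|\le\int_0^1|Y'-Z'|$;

(c) $\nu(\mathcal L^eY)\le\nu(Y)$.

*Proof.* Part (a) is immediate from the formula.

For (b), put $U_Y(t)=\min_{s\le t}\{Y(s)+\mu^e(t-s)\}$ and $q_Y=Y-U_Y\ge0$. Then $U_Y'\le\mu^e$, with equality where $q_Y>0$. Where $q_Y>q_Z$ we therefore have $U_Y'\ge U_Z'$, and symmetrically. Almost everywhere on $\{q_Y=q_Z\}$ we have $U_Y'-U_Z'=Y'-Z'$. In all cases
$$
|q_Y-q_Z|'+|U_Y'-U_Z'|\le|Y'-Z'|\quad\text{a.e.}
$$
Integrate this inequality and use $\mathcal L^eY=U_Y(\cdot-T^e)$.

For (c), apply (b) to $Z=Y(\cdot-s)$, divide by $s$, and let $s\downarrow0$. ∎

For families of functions indexed by the arcs, define
$$
\|W\|_\infty=\sum_e\sup|W^e|,\qquad \|W\|_1=\sum_e\int_0^1|(W^e)'|.
$$
For functions that vanish for $t\le 0$ we have $\|\cdot\|_\infty\le\|\cdot\|_1$. The allocation rates at a node sum to at most one, so Lemma 2.3 shows that $\Phi$ is nonexpansive in $\|\cdot\|_1$. If the allocation rates are constant, then $Q^e=A^eX^v$, and $\Phi$ is also nonexpansive in $\|\cdot\|_\infty$.

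## 3. Adaptive variational method

### 3.1. Coarsening a curve

The scheme evaluates the Lax formula exactly and then discards most of the break points.

**Lemma 3.1 (Coarsening).** *Let $Y$ be a curve and $\delta>0$. One scan of the break points of $Y$ produces a piecewise affine interpolant $\Pi_\delta Y$ with $\sup|\Pi_\delta Y-Y|\le\delta$ and at most $1+\sqrt{\nu(Y)/(2\delta)}$ pieces on $[0,1]$.*

*Proof.* The candidate knots are the break points of $Y$ and the point $1$. Starting from $a_0=0$, let $a_{i+1}$ be the largest candidate $b>a_i$ with
$$
(b-a_i)\,\nu(Y;(a_i,b))\le4\delta .
$$
The first candidate after $a_i$ qualifies, and the left side is nondecreasing in $b$. Stop at $a_K=1$.

A unit jump of the slope inside $(a,b)$ contributes at most $(b-a)/4$ to the error of linear interpolation on $[a,b]$. This gives the error bound.

For $i\le K-2$, the first candidate after $a_{i+1}$ failed the test, and it is at most $a_{i+2}$. Thus
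$$
(a_{i+2}-a_i)\,\nu(Y;(a_i,a_{i+1}])>4\delta .
$$
Take square roots, sum over $i$, and apply the Cauchy–Schwarz inequality. This gives $2\sqrt\delta\,(K-1)\le\sqrt{2\nu(Y)}$. ∎

Linear interpolation on any grid replaces $Y'$ by its means over intervals. It therefore increases neither $\nu$ nor the largest slope.

To control the length of the numbers we also round. Let $1/\eta$ be a power of two, and let $Y$ have $K$ pieces on $[0,1]$. Round the positions of the jumps of $Y'$ up to multiples of $\eta$, round the values of $Y'$ down to multiples of $\eta$, and integrate. The resulting curve $R_\eta Y$ has at most $K$ pieces, its largest slope is no greater, and
$$
\int_0^1|(R_\eta Y)'-Y'|\le\eta(\nu(Y)+1),\qquad \nu(R_\eta Y)\le\nu(Y)+\eta K. \tag{3.1}
$$

### 3.2. Network scheme

Starting from $W_0=0$, compute for $k=1,\dots,D$
$$
Y_k=\Phi(W_{k-1}),\qquad W_k^e=R_\eta\,\Pi\,Y_k^e . \tag{3.2}
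$$
In the *adaptive* scheme $\Pi=\Pi_\delta$. In the *uniform* scheme $\Pi$ is linear interpolation on a uniform grid. Let $\mathrm{TV}$ denote total variation on $(0,1)$, and put
$$
\Lambda=1+\sum_v\nu(F^v)+(m+1)\sum_e\mathrm{TV}(A^e).
$$
This number is polynomially bounded in $\sigma$.

**Theorem 3.2 (Orders one and two).** *With suitable parameters, the uniform scheme has order one on all instances, and the adaptive scheme has order two on instances with constant allocation rates. In both cases $\|W_D-W\|_\infty\le\varepsilon$. In the second case each $W_k^e$ has at most $1+D\sqrt{m\Lambda/\varepsilon}$ pieces.*

*Proof.* Put $\delta=\varepsilon/(2mD)$ and $S=D\Lambda$. For the uniform scheme use $K=\lceil2DS/\varepsilon\rceil$ cells. For the adaptive scheme put
$$
K=1+\sqrt{S/(2\delta)}=1+D\sqrt{m\Lambda/\varepsilon}.
$$
Let $\eta$ be the largest power of $1/2$ with $\eta(K+S+1)\le\delta$.

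*Variation.* We show by induction that $\sum_e\nu(W_k^e)\le k\Lambda$ and that $W_k^e$ has at most $K$ pieces. All slopes of $W^e_{k-1}$ are at most one, so the slopes of $X^v$ in step $k$ are at most $m+1$. Hence
$$
\sum_{e\in\mathcal O^v}\nu(Q^e)\le\nu(X^v)+(m+1)\sum_{e\in\mathcal O^v}\mathrm{TV}(A^e).
$$
By Lemma 2.3(c), $\sum_e\nu(Y_k^e)\le k\Lambda-1\le S$. Thus $\Pi Y_k^e$ has at most $K$ pieces, by Lemma 3.1 in the adaptive case. By (3.1), rounding adds at most $m\delta\le1$ to the total variation. This completes the induction.

*Error.* In the adaptive scheme, coarsening and rounding each change a curve by at most $\delta$. Hence
$$
\|W_k-Y_k\|_\infty\le2m\delta=\varepsilon/D.
$$
In the uniform scheme, interpolation changes $(Y^e_k)'$ by at most $\nu(Y^e_k)/K$ in $L^1$. Hence
$$
\|W_k-Y_k\|_1\le S/K+m\delta\le\varepsilon/D.
$$
In each case $\Phi$ is nonexpansive in the norm used, so the $D$ errors add up to at most $\varepsilon$.

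*Cost.* Each $Q^e$ has $O(mK+\sigma)$ pieces. Evaluating $\mathcal L^eQ^e$ amounts to taking the running minimum of $Q^e(s)-\mu^es$. This needs one scan and creates at most one new break point per piece.

Because of the rounding, the break points and coefficients of $Q^e$ have a common denominator of length polynomial in $\sigma+\log(1/\varepsilon)$. The slopes of $Y_k^e$ are slopes of $Q^e$ or equal $\mu^e$, and its new break points are intersections of two lines. All numbers in a step therefore have polynomial length. The total cost is $K(\sigma+\log(1/\varepsilon))^{O(1)}$. ∎

### 3.3. Uncongested networks

Without queues, the order can be raised further by sampling the residual, as in Bakhvalov's randomized quadrature [5].

**Proposition 3.3 (Order $5/2$ without queues).** *On instances with constant allocation rates in which no queue forms, a randomized method has order $5/2$.*

*Proof.* Replacing each $\mathcal L^e$ by the shift through $T^e$ leaves the solution unchanged. The map $\Phi$ becomes affine, with linear part
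$$
(\mathcal MW)^e(t)=A^e\sum_{\bar e\in\mathcal I^v}W^{\bar e}(t-T^e),\qquad e\in\mathcal O^v.
$$
Run the adaptive scheme for this map with tolerance $\varepsilon_0\asymp\varepsilon^{4/5}$. The preceding proof still applies, because the bound on the slopes was needed only for the terms $\mathrm{TV}(A^e)$.

The residuals $\rho_k=Y_k-W_k$ satisfy $|\rho_k^e|\le\varepsilon_0/(mD)$, and
$$
W-W_D=\sum_{k=1}^D\mathcal M^{D-k}\rho_k .
$$
For each pair $(k,e)$, start on $e$ and follow $D-k$ further arcs chosen at random with the allocation rates. Let $\tau$ be the total processing time of these further arcs. Record $\rho_k^e(1-\tau)$ if the walk completes its steps and ends on $e^*$, and record zero otherwise.

The sum of the records has mean $W^{e^*}(1)-W_D^{e^*}(1)$ and absolute value at most $\varepsilon_0$. By Chebyshev's inequality, $O((\varepsilon_0/\varepsilon)^2)$ repetitions estimate the mean within $\varepsilon$ with probability at least $3/4$. The random choices can be simulated by polynomially many fair bits each, with negligible total error. Both stages cost $\varepsilon^{-2/5}$, up to the permitted factors. ∎

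## 4. The barrier at order two

SETH [13] asserts that for every $c<1$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. We use its usual form, which includes randomized algorithms.

### 4.1. Networks from programs

From now on we build curves on the whole real line in unscaled time. Lemma 4.2 restores the normalization.

**Definition 4.1 (Program).** A program is a sequence of curves $Y_0,\dots,Y_J$ with slopes at most one. Each $Y_k$ with $k\ge1$ is obtained from earlier curves by one of the following steps, with rational parameters.

- *Mixing:* $Y_k(t)=\sum_jw_jY_{i_j}(t-s_j)$, where $w_j>0$, $\sum_jw_j=1$ and $s_j\ge0$.
- *Queuing:* $Y_k(t)=\min_{s\le t}\{Y_i(s)+\mu(t-s)\}$, where $0<\mu\le1$.
- *Switching:* $Y_k(t)=Y_i(\min\{t-s,c\})+(Y_i(t)-Y_i(c))_+$, where $c,s\ge0$.

A switching step delays by $s$ the products that arrive before time $c$.

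**Lemma 4.2 (Realization).** *Given a program and an integer $t^*>0$, put $T=(J+2)t^*$. One can construct in polynomial time an acyclic instance with $D\le J+2$ and a single source, whose inflow is $Y_0(Tt)/T$, such that*
$$
W^{e^*}\!\Big(1-\frac{t^*-t}{T}\Big)=\frac{Y_J(t)}T\qquad(t\le t^*). \tag{4.1}
$$
*Each queuing step contributes at most one arc on which a queue can form, and no other arc has a queue. Each allocation rate has at most one jump. If there is no switching step, all allocation rates are constant.*

*Proof.* Consider a random walk that starts at index $J$ and moves from each index to one of its inputs. It uses the weights $w_j$ at a mixing step and weight one at the other steps. Let $r_i$ be the probability that it visits $i$, and discard the indices with $r_i=0$. Then $r_0=r_J=1$. For $i<J$, the number $r_i$ is the sum of $wr_k$ over all uses of $Y_i$ in a step $k$ with weight $w$.

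Create a node $v_i$ for each remaining index, and feed $Y_0$ into $v_0$. For each use of $Y_i$ in step $k$, add arcs from $v_i$ to $v_k$ as follows.

- For a mixing term with weight $w$ and shift $s$, add an arc with allocation rate $wr_k/r_i$, processing time $(k-i)t^*+s$ and capacity one.
- For a queuing step, add an arc with allocation rate $r_k/r_i$, processing time $(k-i)t^*$ and capacity $r_k\mu$.
- For a switching step, add two arcs of capacity one, with processing times $(k-i)t^*+s$ and $(k-i)t^*$. Give the share $r_k/r_i$ to the first before time $c+it^*$, and to the second afterwards.

The allocation rates at each $v_i$ with $i<J$ sum to one. By induction on $k$,
$$
X^{v_k}(t)=r_kY_k(t-kt^*),
$$
and no mixing or switching arc has a queue, because all flow rates are at most one. Let $e^*$ leave $v_J$ with capacity one and processing time $t^*$. Dividing all times and product amounts by $T$ preserves rates and gives (4.1). ∎

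We identify $\{0,1\}^b$ with $\{0,\dots,2^b-1\}$ by binary expansion. A *subcube* is a set obtained by fixing some of the bits.

**Lemma 4.3 (Replication).** *Let $C_1,\dots,C_\ell$ be subcubes of $\{0,1\}^b$, and put $g=\sum_i\mathbf 1_{C_i}$ and $\Gamma=\sum_i|C_i|$. From a curve $Y$, one obtains the curve $\Gamma^{-1}\sum_xg(x)Y(t-x)$ in at most $\ell(b+1)+1$ mixing steps.*

*Proof.* Shift $Y$ by the least element of $C_i$. For each free bit $j$ of $C_i$, replace the current curve $Z$ by $\frac12(Z(t)+Z(t-2^j))$. The result is the mean of $Y(t-x)$ over $x\in C_i$. Mix these means with weights $|C_i|/\Gamma$. ∎

### 4.2. A single bottleneck

The construction gives each of $2^n$ truth assignments its own time slot. In normalized units a slot has length about $2^{-n}$ and carries a disturbance of about $2^{-n}$ in the flow rate. The disturbance of the cumulative curve is then about $4^{-n}$, and the minimization in the Lax formula finds the largest one.

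**Theorem 4.4 (Order barrier).** *Consider acyclic instances with constant allocation rates and a single source fed by one rectangular pulse, in which at most one processor ever has a queue. Suppose that a method has order $p$ on this class. Then the maximum number of simultaneously satisfiable clauses of a CNF formula with $n$ variables and $\ell$ literal occurrences can be computed in time*
$$
2^{2n/p}(n+\ell)^{O(1)},
$$
*by a randomized algorithm if the method is randomized. In particular, SETH implies $p\le2$.*

*Proof.* Put $N=2^n$, and let $g(x)$ be the number of clauses satisfied by $x$. The assignments for which a given literal is the first true literal of a given clause form a subcube or the empty set. So $g$ is a sum of at most $\ell$ indicators of subcubes. The numbers
$$
\Gamma=\sum_xg(x)\le\ell N,\qquad \bar x=\Gamma^{-1}\sum_xx\,g(x)
$$
can be computed from these subcubes in polynomial time.

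Let $Y_0(t)=\min\{t_+,2N\}$, a pulse of rate one and duration $2N$. Let $\psi(t)=(1-|t|)_+$. One mixing step gives
$$
H(t)=\tfrac14Y_0(t)+\tfrac14Y_0(t-2)+\tfrac12Y_0(t-2N-1).
$$
Since $\psi(t-1)=t_+-2(t-1)_++(t-2)_+$, for $t\le4N$ we have
$$
H(t)=\tfrac14\big(t_++(t-2)_+\big)-\tfrac14\psi(t-2N-1).
$$
Lemma 4.3 produces $Y(t)=\Gamma^{-1}\sum_xg(x)H(t-x)$. For $t\le4N$ this curve has the form
$$
Y(t)=B(t)-d(t),\qquad d(t)=\frac1{4\Gamma}\sum_xg(x)\,\psi(t-2N-1-x). \tag{4.2}
$$
Here $B$ has slopes at most $1/2$, and $B(t)=(t-1-\bar x)/2$ for $t\ge N+1$. The function $d$ is supported in $[2N,3N+1]$, and its maximum is $\max g/(4\Gamma)$.

Finish with a queuing step with $\mu=1/2$, and take $t^*=4N$. For $s\le t^*$ we have $B(s)+(t^*-s)/2\ge B(t^*)$, with equality on the support of $d$. Therefore
$$
Y_J(t^*)=\min_{s\le t^*}\Big\{B(s)+\frac{t^*-s}2-d(s)\Big\}=\frac{4N-1-\bar x}{2}-\frac{\max g}{4\Gamma}. \tag{4.3}
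$$

The program has $J=O(\ell n)$ steps. Lemma 4.2 turns it into an instance of the stated class, of size $(n+\ell)^{O(1)}$. By (4.1) and (4.3), an approximation of the throughput within
$$
\varepsilon<\frac1{32(J+2)\ell N^2}
$$
determines the integer $\max g$. We may take $1/\varepsilon=4^n(n+\ell)^{O(1)}$, which gives the stated running time. ∎

**Remark 4.5.** By (4.3), the throughput of these instances is at least $1/(4J+8)$, so the barrier also holds for relative error. Moreover, all processing times are multiples of $h=1/T$, where $T=2^n(n+\ell)^{O(1)}$. This is the favorable case of [11], in which no processing time has to be rounded. Under SETH, the exact throughput in that case cannot be computed in time $h^{-c}\sigma^{O(1)}$ for any $c<1$. A cost linear in the number of time steps is thus essentially optimal.

## 5. Boolean formulas and time-dependent allocation

### 5.1. Evaluating a formula with queues

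In this section the inflow is the short pulse $Y_0(t)=\min\{t_+,1\}$. Let $P\ge2$ be a power of two, and put $M=2^nP$. The assignment $x\in\{0,1\}^n$ is given the block $[xP,(x+1)P]$.

A *signal* is a continuous function $d:\mathbb R\to[0,1]$ that vanishes outside $[0,M]$ and is convex on each interval $[j,j+1]$, $j\in\mathbb Z$. A program *generates* $d$ if it produces the curve
$$
Y[d](t)=\frac{\min\{t_+,M\}-d(t)}M .
$$
We use three ways of generating signals.

*Basic signals.* For a subcube $C\subseteq\{0,1\}^n$ and an integer $0<\rho<P$, put
$$
\psi_{C,\rho}(t)=\sum_{x\in C}\psi(t-xP-\rho).
$$
We write $\psi_\rho$ when $C$ is the whole cube. The sets $U=\{xP+\rho-1:x\in C\}$ and $U+1$ are subcubes of $\{0,\dots,M-1\}$, and comparing slopes gives
$$
Y[\psi_{C,\rho}](t)=\frac1M\sum_{j=0}^{M-1}\big(\mathbf 1_{U^c}(j)+\mathbf 1_{U+1}(j)\big)Y_0(t-j).
$$
The complement $U^c$ is a disjoint union of at most $\log_2M$ subcubes, and $|U^c|+|U+1|=M$. So Lemma 4.3 generates $\psi_{C,\rho}$ in $O(\log^2M)$ steps. Applied to the whole cube $\{0,\dots,M-1\}$, it generates the zero signal.

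*Convex combinations.* A mixing step without shifts forms any rational convex combination of signals.

*Queues.* For $0<\kappa\le1$ put
$$
(E_\kappa d)(t)=\max_{s\le t}\{d(s)-\kappa(t-s)\}.
$$
By convexity, on $[j,j+1]$ this equals $\max\{d(t),\,(E_\kappa d)(j)-\kappa(t-j)\}$. Hence $E_\kappa d$ is again convex on each such interval, and at integer $t$ the maximum is attained at an integer $s$.

A queuing step with $\mu=(1+\kappa)/M$ turns $Y[d]$ into a curve equal to $(t-(E_\kappa d)(t))/M$ on $[0,M]$. If $(E_\kappa d)(M)=0$, all products have left by time $M$, and the step generates $E_\kappa d$.

For every signal obtained in these ways, $Y[d]$ has slopes at most $2/M$.

**Lemma 5.1 (Formula evaluation).** *Let $\varphi$ be a formula of size $s$ in $n$ variables over $\wedge,\vee,\neg$. In time $(n+s)^{O(1)}$ one can construct a power of two $P\le s^{O(1)}$, rationals $\alpha\ge0$ and $\beta\ge s^{-O(1)}$, and a program without switching steps that generates a signal $d$ with*
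$$
d(xP)=0,\qquad d(xP+P/2)=\alpha+\beta\varphi(x)\qquad\text{for all }x\in\{0,1\}^n. \tag{5.1}
$$
*The slopes of $Y[d]$ are at most $2/M$.*

*Proof.* Say that a signal has *offset* $\rho$ and *width* $w$, for positive integers with $w\le\rho\le P-w$, if it vanishes outside the intervals $(xP+\rho-w,\,xP+\rho+w)$. Its *value at $x$* is then $d_x=d(xP+\rho)$.

*A maximum gate.* Let $8w\le\rho\le P-8w$. Let $a$ and $b$ be signals of width $w$ with offsets $\rho-w$ and $\rho$, respectively. Put
$$
z=\tfrac17\big(a+b+3\psi_{\rho-w}+2\psi_\rho\big),\qquad d=E_{1/(7w)}z .
$$
Within each block, $z$ vanishes outside the positions $(\rho-2w,\rho+w)$. Since $z\le1$, the operator $E_{1/(7w)}$ extends this interval by at most $7w$ to the right. Thus $d$ has offset $\rho$ and width $8w$, and different blocks do not interact.

At $xP+\rho-w$ we have $7z=3+a_x$. At $xP+\rho$ we have $7z=2+b_x$. At all other integers of the block, $7z\le2$. It follows that
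$$
d_x=\tfrac17\big(2+\max\{a_x,b_x\}\big). \tag{5.2}
$$

*The formula.* By Spira's theorem [17], $\varphi$ can be converted in polynomial time into an equivalent formula of depth $O(\log s)$. Move the negations to the leaves and pad by duplicating subformulas. We obtain a formula of level $q=O(\log s)$ in the following sense. Level $0$ consists of the literals. Level $k+1$ consists of the formulas $(\varphi_1\wedge\varphi_2)\vee(\varphi_3\wedge\varphi_4)$ with all $\varphi_i$ of level $k$.

Set
$$
P=2\cdot8^{q+1},\qquad \gamma_k=14^{-k},\qquad \theta_0=1,\qquad \theta_{k+1}=(2+\theta_k)/7.
$$
We claim that for each formula of level $k\le q$ and each integer $\rho\in[8^k,P-8^k]$, we can generate a signal of offset $\rho$ and width $8^k$ whose value is $\theta_k$ at satisfying assignments and at most $\theta_k-\gamma_k$ at all others.

For a literal, take $\psi_{C,\rho}$, where $C$ is its set of satisfying assignments. For level $k+1$, let $a$ be the mean of signals for $\varphi_1,\varphi_2$ at offset $\rho-8^k$. Let $b$ be the mean of signals for $\varphi_3,\varphi_4$ at offset $\rho$. Each mean has value $\theta_k$ where its conjunction is true, and at most $\theta_k-\gamma_k/2$ elsewhere. The gate (5.2) proves the claim.

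*Equalizing the false values.* Apply the gate once more, with $w=8^q$ and $\rho=P/2$. Let $b$ be the signal for $\varphi$, and let $a=(\theta_q-\gamma_q)\psi_{\rho-w}$. Since $0\le\theta_q-\gamma_q\le1$, the signal $a$ is a convex combination of $\psi_{\rho-w}$ and zero. Then (5.1) holds with
$$
\alpha=(2+\theta_q-\gamma_q)/7,\qquad \beta=\gamma_q/7.
$$
The program has $O(4^q\log^2M)$ steps. ∎

This lemma bases the barrier at order two on a weaker assumption than SETH.

**Theorem 5.2 (Formula satisfiability).** *If a method has order $p$ on acyclic instances with constant allocation rates, then satisfiability of formulas of size $s$ in $n$ variables can be decided in time $2^{2n/p}(n+s)^{O(1)}$, by a randomized algorithm if the method is randomized.*

*Proof.* Take $d$ from Lemma 5.1 and generate $z=(d+\psi_{P/2})/2$. The maximum of $z$ is attained at an integer, and $z\le1/2$ at integers other than the points $xP+P/2$. Hence
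$$
\max z=\tfrac12\big(1+\alpha+\beta\max_x\varphi(x)\big).
$$
Apply a queuing step with $\mu=1/M$ to $Y[z]$. Its value at $t^*=M$ is $1-(\max z)/M$. By Lemma 4.2, any tolerance $\varepsilon<\beta/(4(J+2)M^2)$ determines $\max_x\varphi(x)$. We may take $1/\varepsilon=4^n(n+s)^{O(1)}$. ∎

### 5.2. Folding the time axis

Time-dependent allocation rates can superpose all the blocks, so that their disturbances add up. This raises the relevant error from about $4^{-n}$ to about $2^{-n}$.

**Theorem 5.3 (Approximate counting).** *Suppose that a method has order $p$ on acyclic instances in which each allocation rate has at most one jump. Then, for $0<\gamma<1$, the fraction $\pi$ of assignments satisfying a formula of size $s$ in $n$ variables can be computed within $\gamma$ in time*
$$
(2^n/\gamma)^{1/p}\big(n+s+\log(1/\gamma)\big)^{O(1)} .
$$
*The algorithm is deterministic if the method is.*

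*Proof.* Take $Y=Y[d]$ from Lemma 5.1. For $i=1,\dots,n$, put $M_i=2^{-i}M$ and apply the switching step that delays by $M_i$ the products arriving before $M-M_i$.

By induction, after step $i$ the flow rate vanishes outside $[M-M_i,M]$. At time $M-M_i+t$, for $0<t<M_i$, it equals
$$
\sum_{j=0}^{2^i-1}Y'(jM_i+t).
$$
This is at most $2^{i+1}/M\le2/P\le1$, so the steps are admissible in Definition 4.1.

We have $M_n=P$. At $t^*=M-P/2$, equation (5.1) gives
$$
Y_J(t^*)=\sum_x\big(Y(xP+P/2)-Y(xP)\big)=\frac12-\frac{\alpha+\beta\pi}{P}. \tag{5.3}
$$
By Lemma 4.2, any tolerance $\varepsilon\le\gamma\beta/((J+2)PM)$ determines $\pi$ within $\gamma$. We may take $1/\varepsilon=(2^n/\gamma)(n+s)^{O(1)}$. ∎

We now use the theorem of Murray and Williams [15] for the class of formulas. Suppose that for some $c\in(0,1)$ a deterministic algorithm, running in time $O(2^{(1-c)n})$ on formulas with $n$ variables and size at most $2^{cn}$, distinguishes unsatisfiable formulas from those satisfied by at least a quarter of all assignments. Their theorem states that then, for every $k$, some language in NP has no formulas of size $n^k$.

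**Corollary 5.4 (Barrier at order one).** *If a deterministic method has order $p>1$ on the class in Theorem 5.3, then for every $k$ some language in NP has no formulas of size $n^k$.*

*Proof.* Take $\gamma=1/10$ and $s\le2^{cn}$. The running time in Theorem 5.3 is $2^{(1/p+O(c))n}n^{O(1)}$. This is $O(2^{(1-c)n})$ for small $c>0$. ∎

**Remark 5.5.** The conclusion of Corollary 5.4 is believed to be true, but it is far beyond the nearly cubic formula lower bounds known to us. Theorem 5.3 also bears on randomized methods. An order above $3/2$ would estimate $\pi$ within $2^{-n/2}$ exponentially faster than both exhaustive search and random sampling.

## 6. Two unconditional examples

### 6.1. Polynomials of higher degree do not help

In the proof of Theorem 4.4, let $g$ be the indicator of the even numbers, which form one subcube, and omit the final queuing step. The network then has $O(n)$ arcs. In (4.2), $d$ takes the values $1/(2N)$ and $0$ alternately at $N$ consecutive integers, and $B$ is affine there.

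Suppose that $Z$ is piecewise polynomial of degree at most $r$, where $r\ge1$, and that $|Z-Y|\le1/(5N)$ on $[0,4N]$. Then $Z-B+1/(4N)$ alternates in sign at those $N$ points. A single piece can contain at most $r+1$ of them, so $Z$ has at least $N/(r+1)$ pieces.

After normalization, the tolerance is $\varepsilon=1/(20(J+2)N^2)$ with $J=O(n)$. Every such approximation of the exit curve therefore has
$$
\Omega\Big(\frac1{(r+1)\sqrt{\varepsilon\log(1/\varepsilon)}}\Big)
$$
pieces, however its knots are chosen. The exponent $1/2$ in the piece count of Theorem 3.2 is thus sharp, already for networks with $O(\log(1/\varepsilon))$ processors.

### 6.2. Switching amplifies errors exponentially

The discussion in [11, §5.4] uses the principle that errors in cumulative curves accumulate additively through a network. For constant allocation rates, Section 2 gives a version of this principle. For prescribed time-dependent rates it fails.

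Take $P=2$ and compare the inflows $Y[0]$ and $Y[\psi_1]$. They differ by at most $1/M=2^{-n-1}$. Pass each through the $n$ switching steps in the proof of Theorem 5.3. By the first equality in (5.3), the outputs at time $M-1$ are $1/2$ and $0$. A chain of $n$ nodes, each switching once, has multiplied the error by $2^n$, although no queue forms.

## 7. Conclusion

For initially empty networks with piecewise constant inflows and constant allocation rates, the variational approach of [11] can be improved from order one to order two. Under SETH, no algorithm improves on this with constants polynomial in the size of the instance. One bottleneck suffices for this barrier, and without a bottleneck a randomized method passes it.

For time-dependent allocation rates, the best order lies between one and two under SETH, and we have not determined it. Any deterministic improvement on order one would prove strong formula lower bounds for NP. Whether a randomized method can exceed order one in this setting remains open.
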